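# Optimal Query Complexity of PAC Apprenticeship Learning with Bayesian Active Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that learns a task from a noisy human expert should be able to certify its policy using few demonstrations. Bajgar et al. (2025) gave the first such guarantee for Bayesian active inverse reinforcement learning (IRL) with a Boltzmann-rational expert. With $S$ states and $A$ actions, their acquisition function PAC-EIG reaches an $(\epsilon,\delta)$-probably-approximately-correct (PAC) policy after $O(S^2A^7/(\delta\eta^2))$ expected queries. Here $\eta=\min\{1,\beta(1-\gamma)\epsilon\}$, $\beta$ is the rationality coefficient and $\gamma$ is the discount factor. We give a method that needs only
$$O\!\left(\frac{A\,(S\log A+\log(1/\delta))}{\eta^2}\right)$$
expected queries for every prior, and prove a matching lower bound whenever $\beta(1-\gamma)\epsilon\le1$. We also determine, up to universal constants, how the optimal number of queries decreases with the prior entropy of the optimal policy. Finally, we show that PAC-EIG itself can need order $S^2/\delta$ queries, so the improvement requires a different query rule.

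## 1 Introduction

An AI system acting on our behalf has to learn what we want, and it has to know when it has learnt enough. Bayesian IRL addresses both needs. It maintains a posterior over reward functions given expert demonstrations, and this posterior says how likely an *apprentice policy* is to fall short of optimal behaviour. Since demonstrations are expensive, the learner should choose where to request them.

Bajgar et al. (2025) asked how many actively chosen demonstrations are needed before some policy has regret below $\epsilon$ with posterior probability at least $1-\delta$. Their main theorem bounds the expected number by
$$\frac{4h_{\max}\,S\,A^2(A-1)^3}{\delta\,(1-e^{-\beta(1-\gamma)\epsilon})^2},\tag{1}$$
where $h_{\max}$ bounds the prior entropy of a collection of discretized regrets. One can always take $h_{\max}=SA(A-1)\log3$. They did not determine whether this dependence on $S$, $A$ and $\delta$ is necessary. The factor $1/\delta$ is especially costly in the safety-critical applications that motivate the question.

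Our contributions are as follows.

1. We introduce an acquisition function based on *exponentiated regret*, followed by a randomized *audit* of the resulting policy. Let $h\le h_{\max}$ be the prior entropy of the optimal policy and let $L=\log(1/\delta)$. The expected number of queries is $O(\mathcal N(h))$, where
$$\mathcal N(h):=A\left(S+\frac{h+L+\min\{S,L\}\log A}{\eta^2}\right).\tag{2}$$
We assume no bound on the rewards and no margin between actions.
2. We prove that all four terms of (2) are necessary when $\beta(1-\gamma)\epsilon\le1$ and $\log(SA)\le h\le S\log A$.
3. We extend the lower bound to full expert trajectories when $\beta\epsilon\le1$.
4. We show that PAC-EIG can need $\Omega(S\max\{S,\eta^{-2}\}/\delta)$ queries, even with two actions.

## 2 Task formulation

We use the setting analysed by Bajgar et al. (2025). An infinite-horizon Markov decision process (MDP) has a state set $\mathcal S$ of size $S$ and an action set $\mathcal A$ of size $A\ge2$. Its transition kernel, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$ are known. The reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$ is drawn from an arbitrary known prior. For a known $\beta>0$, the expert takes action $a$ in state $s$ with probability
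$$p_s(a)=\frac{\exp(\beta Q_r^*(s,a))}{\sum_{a'}\exp(\beta Q_r^*(s,a'))}.$$

A query names a state $s$. The answer is either an *annotation*, which is a fresh draw from $p_s$, or a fresh expert *trajectory* starting at $s$. The history $\mathcal D_n$ contains the first $n$ answers and the learner's random choices.

Apprentice policies are maps $\pi:\mathcal S\to\mathcal A$, with regret $R_r^\pi=\mathbb E_{s\sim\rho}[V_r^*(s)-V_r^\pi(s)]$. A policy is *$(\epsilon,\delta)$-PAC* at step $n$ if $\mathbb P[R_r^\pi\ge\epsilon\mid\mathcal D_n]\le\delta$. Let $N$ be the first step at which such a policy exists. We want to minimize $\mathbb E N$, where the expectation includes the draw of $r$.

**Notation.** Logarithms are natural, and $c,C$ denote positive universal constants whose values may change. We write $\pi^*$ for the optimal policy under $r$, with ties broken in a fixed order, and set
$$h=H(\pi^*)\le S\log A,\qquad L=\log(1/\delta),\qquad \eta=\min\{1,\beta(1-\gamma)\epsilon\}.$$
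Let $p_s^*=\max_ap_s(a)\ge1/A$. The *gap* of an action is its immediate regret multiplied by $\beta$:
$$\Delta(s,a)=\beta\bigl(V_r^*(s)-Q_r^*(s,a)\bigr)=\log\bigl(p_s^*/p_s(a)\bigr).$$
The occupancy distribution $d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi[s_t=s]$ is known to the learner. Iterating $V^*(s)-V^\pi(s)=\Delta(s,\pi(s))/\beta+\gamma\,\mathbb E[V^*(s')-V^\pi(s')]$ gives the performance difference identity (Kakade and Langford, 2002):
$$\beta(1-\gamma)R_r^\pi=\sum_sd^\pi(s)\,\Delta(s,\pi(s)).\tag{3}$$
We write $\mathrm{kl}(x\|y)$ for the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$.

## 3 Related work

We first discuss work on the same task, then its single-state special case, and then settings that are not directly comparable.

### 3.1 Bayesian active IRL

Bayesian IRL is due to Ramachandran and Amir (2007), and active IRL to Lopes et al. (2009). The closest work is Bajgar et al. (2025). Their PAC-EIG rule maximizes expected information gain (EIG) about ternary variables. These record whether the apprentice's immediate regret against each action is zero, small or large. The quantity $h_{\max}$ in (1) bounds the joint entropy of these variables over all apprentice policies. The variables determine $\pi^*$, so $h\le h_{\max}$.

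Bajgar et al. (2026) make the underlying posterior inference scalable. We know of no later improvement of (1), and of no lower bound for this Bayesian stopping problem.

Theorem 1 keeps the idea of Bajgar et al. (2025) of charging queries to an entropy budget. Using the entropy of the optimal decision as that budget follows Russo and Van Roy (2016).

### 3.2 Finding the most likely action

In a single state, the task is to find an approximate mode of a multinomial distribution. This is a classical selection problem (Bechhofer et al., 1959; Cacoullos and Sobel, 1966), studied more recently by Shah et al. (2020).

It suggests a baseline that already improves the worst case of (1): query all states equally often and choose the empirical modes. A Chernoff bound and a union bound give $O(SA\log(SA/\delta)/\eta^2)$ queries. This baseline does not benefit from an informative prior. Even in the worst case, it has an unnecessary $\log S$ and multiplies $\log(1/\delta)$ by $S$. Our bound removes all three losses.

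### 3.3 Other settings

Sekhari et al. (2023) give margin-dependent guarantees for interactive imitation of a noisy expert. Lee et al. (2026) find the minimax rate for imitating a member of a finite policy class under a known corruption distribution. Villin et al. (2026) actively select transition dynamics to learn transferable rewards, assuming bounded linear rewards and an entropy-regularized objective. These results do not concern posterior certification of unregularized regret under an arbitrary prior.

Our audit combines three existing ideas. Separating exploration from verification is familiar from bandit problems (Karnin, 2016). Sampling until a chosen outcome has appeared a fixed number of times is inverse sampling (Haldane, 1945). Estimating a sum by measuring its terms at random precisions is precision sampling (Andoni et al., 2011; see Bringmann et al., 2022, for a version with exponential variables). We prove the forms we need.

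## 4 Method

The method alternates between two stages. Exploration finds a policy with small posterior expected regret. The audit then collects the evidence needed to make large regret very unlikely.

### 4.1 Exponentiated regret: finding a candidate

Our acquisition function is
$$\alpha_n(s):=\min_a\ \mathbb E\bigl[e^{\Delta(s,a)}-1\,\big|\,\mathcal D_n\bigr]\in[0,\infty].\tag{4}$$
The *candidate policy* takes a minimizing action in each state.

The exponential fits the Boltzmann likelihood. Observing action $a$ reweights the posterior by $p_s(a)$, which cancels the denominator of $e^{\Delta(s,a)}=p_s^*/p_s(a)$. One observation of $a$ can therefore control the whole upper tail of its gap, however heavy that tail was under the prior.

### 4.2 The audit: certifying the candidate

Set $\theta=\eta/100$. To audit a policy $\pi$, do the following independently for every state with $d^\pi(s)>0$.

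1. Set $\lambda_s=L\,d^\pi(s)/\theta$. Draw a precision $U_s$ such that $U_s-\theta$ is exponential with rate $\lambda_s$.
2. Set
$$m_s=\left\lceil\frac{12\lambda_s}{\theta}+\frac{300\log A}{\theta^{1/2}U_s^{3/2}}\right\rceil.\tag{5}$$
3. Query $s$ until the expert has answered $\pi(s)$ exactly $m_s$ times. For a trajectory, the answer counted here is its first action.

Frequently visited states are examined closely, as is a random sample of the others. In every audited state the candidate's action is observed at least once, which guards against a rare but very costly mistake.

### 4.3 The complete algorithm

Repeat the following two steps, stopping as soon as a PAC policy exists.

1. While $\max_s\alpha_n(s)>\theta$, query a state that maximizes $\alpha_n$.
2. Audit the current candidate policy.

Our bound also holds if the learner only checks whether the candidate is PAC at the end of each audit. No search over policies is needed.

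## 5 Producing a PAC Policy

The analysis has three steps, with proofs in Appendix B.

1. A query at a state with $\alpha_n(s)>\theta$ either gives information about $\pi^*$ or has probability at least $1/A$ of making $\alpha_n(s)$ small (Lemma 1). One potential function accounts for both outcomes.
2. When all values of $\alpha_n$ are small, the candidate's actions appear often enough for the audit to be cheap. A policy with large regret is unlikely to look good in the audit (Lemmas 2 and 3).
3. Each audit therefore makes the candidate PAC with probability at least $1/2$ (Lemma 4).

**Theorem 1.** *For every $\theta\in(0,1]$ and every learner, the expected total number of queries made at states that currently have $\alpha_n(s)>\theta$ is at most*
$$2AS+12Ah/\theta^2.$$

Combining this with the audit gives our main result.

**Theorem 2.** *For every MDP, prior, $\epsilon>0$ and $\delta\in(0,\frac12]$, the algorithm of Section 4.3 satisfies*
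$$\mathbb E N\le5AS+\frac{CA}{\eta^2}\bigl(h+L+\min\{S,L\}\log A\bigr).$$
*This holds for annotations and for trajectories.*

Up to a universal constant, Theorem 2 implies the bound (1) for every prior. If the prior is already PAC, then $N=0$. Otherwise every value of $\pi^*$ has probability below $1-\delta$. Then $h$ is at least the binary entropy of $\delta$, so $h\ge\delta L$. Our bound is thus at most $ChSA\log A/(\delta\eta^2)$, and $1-e^{-\beta(1-\gamma)\epsilon}\le\eta$.

The next theorem shows that (2) is the optimal order.

**Theorem 3.** *Let $\beta(1-\gamma)\epsilon\le1$, $\delta\le\frac18$ and $\log(SA)\le\bar h\le S\log A$. There are an MDP with $S$ states and $A$ actions and a finitely supported prior with $H(r)\le\bar h$ on which every learner using annotations has*
$$\mathbb E N\ge c\,\mathcal N(\bar h).$$
*If also $\beta\epsilon\le1$, $S\ge2$ and $A\ge4$, the same statement holds for learners receiving full trajectories.*

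The theorem constrains the entropy of the whole reward. It therefore applies whether priors are classified by $h$ or by $h_{\max}$. Taking $\bar h=S\log A$ gives the minimax rate.

**Corollary 1.** *For $\beta(1-\gamma)\epsilon\le1$ and $\delta\le\frac18$, the optimal expected number of annotations, in the worst case over MDPs and priors, is*
$$\Theta\!\left(\frac{A\,\bigl(S\log A+\log(1/\delta)\bigr)}{\beta^2(1-\gamma)^2\epsilon^2}\right).$$

**Extension to trajectory queries.** Bajgar et al. (2025) observe that trajectories cannot help in an environment that terminates after one step. In such an environment, however, errors do not accumulate over time. Theorem 3 shows that even the factor $(1-\gamma)^{-2}$ persists with full trajectories. Its conditions cover their experimental settings, where $\epsilon=0.1$ and $\beta\le4$.

## 6 Discussion and conclusion

We have determined the number of expert queries needed for PAC apprenticeship learning up to universal constants, over the parameter range of Theorem 3. Compared with (1), the dependence on confidence falls from $1/\delta$ to $\log(1/\delta)$. The worst-case dependence on the size of the MDP falls from $S^2A^7$ to $SA\log A$.

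The upper bound holds for all $\beta$, but we do not claim that it is tight for nearly perfect experts, where $\beta(1-\gamma)\epsilon\gg1$. Like (1), it assumes exact posterior computation. We have not optimized the constants, which are large, or evaluated the method experimentally.

---

## A Failure modes of prior methods

Greedy query rules are known to be vulnerable to noisy observations (Golovin et al., 2010). We show that for PAC-EIG, the dependence on $S^2/\delta$ in the worst case of (1) really occurs. The rule spends its queries on near-ties and postpones a rare, consequential uncertainty.

Here and in Appendix B.2 we use *self-loop MDPs*, in which no action changes the state. In these, $d^\pi=\rho$ for every policy. Any full-support expert distributions $p_s$ are realized by the reward $r(s,a)=\beta^{-1}\log p_s(a)$.

**Proposition 1.** *Let $A=2$, $S\ge2$, $\beta(1-\gamma)\epsilon\le1$ and $\delta\le1/60$. There are an MDP and a prior on which PAC-EIG with annotations has*
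$$\mathbb E N\ge c\,S\max\{S,\eta^{-2}\}/\delta.$$

For comparison, Theorem 2 gives $O((S+L)/\eta^2)$ on these instances.

*Proof.* Take a self-loop MDP with $k\in\{1,\lfloor S/2\rfloor\}$ *main* states and $S-k$ *decoys*. Each group receives half of $\rho$, spread uniformly.

In the main states, action 1 is optimal and action 2 has gap $4\eta$, with one possible exception. With probability $4\delta$, a uniformly chosen main state is a *trap*, where action 2 is optimal and action 1 has gap $2k\eta$.

Set $J=18\delta\eta^2$ if $k=1$, and $J=18\delta/k$ otherwise. In each decoy, an independent fair coin selects the optimal action. The expert takes that action with probability $(1+b)/2$, where $b=\sqrt{3J}<1$.

No policy is PAC until a main state has been queried. If a policy uses action 2 in at least half of the main states, then by (3) its regret is at least $\epsilon$ whenever there is no trap. Any other policy uses action 1 at a trap with probability above $2\delta$, and its regret is then also at least $\epsilon$.

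There are no ties, so the ternary variables of any apprentice policy identify the optimal action in each state, and hence $r$. PAC-EIG thus maximizes information gain about $r$. Before any main state has been queried, the gain at a main state is at most
$$\frac{4\delta}{k}\,D_{\mathrm{KL}}(p_{\text{trap}}\|p_{\text{usual}})\le J.$$
For $k=1$ this uses the bound $x^2/8$ on the divergence between Bernoulli distributions whose logits differ by $x=6\eta$. Otherwise it uses the bound $\log(1+e^4)<4.5$.

At a decoy whose coin has posterior probability $w$, Pinsker's inequality gives a gain of at least $2w(1-w)b^2$. This exceeds $J$ when $w\in[\frac14,\frac34]$. So all decoy posteriors must lie outside this interval when the first main state is queried. Their total entropy has then fallen by at least $0.13(S-k)\ge S/16$.

Each decoy query reduces this entropy by at most $\mathrm{kl}(\frac{1+b}2\|\frac12)\le b^2$ in expectation. Optional stopping gives $\mathbb E N\ge S/(16b^2)=S/(48J)$. The better of the two choices of $k$ proves the claim. ∎

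## B Theoretical Analysis

We first prove the upper bound, following the three steps of Section 5. We then construct one hard instance for each term of (2).

### B.1 Upper bound

The first lemma describes the two ways in which a query can help.

**Lemma 1.** *Fix $\theta\in(0,1]$, a distribution over rewards and a state $s$. Let $Y$ be an annotation at $s$. At least one of the following holds.*

1. *$I(\pi^*;Y)\ge\theta^2/(12A)$.*
2. *Some action $a$ has $\mathbb P[Y=a]\ge1/A$ and $\mathbb E[e^{\Delta(s,a)}-1\mid Y=a]\le\theta/2$.*

*Proof.* Let $a$ maximize $\mathbb P[Y=a]$, and let $b\ge1/A$ be the maximum. By Bayes' rule,
$$\mathbb E\bigl[e^{\Delta(s,a)}\mid Y=a\bigr]=\frac1b\,\mathbb E\left[p_s(a)\frac{p_s^*}{p_s(a)}\right]=\frac{\mathbb E p_s^*}{b}.$$
If $\mathbb Ep_s^*\le(1+\theta/2)b$, the second alternative holds.

Otherwise $\mathbb P[Y=\pi^*(s)]=\mathbb Ep_s^*>(1+\theta/2)b$. Under the product of the marginals of $Y$ and $\pi^*$, the same event has probability at most $b$. Data processing and the inequality $\mathrm{kl}(x\|y)\ge(x-y)^2/(2x)$ for $x\ge y$ give
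$$I(\pi^*;Y)\ge\mathrm{kl}\bigl((1+\theta/2)b\,\|\,b\bigr)\ge\frac{b\theta^2}{8(1+\theta/2)}\ge\frac{\theta^2}{12A}.\qquad∎$$

**Proof of Theorem 1.** Define
$$\Phi_n=\frac6{\theta^2}H_n+\sum_s\min\{1,\alpha_n(s)/\theta\},$$
where $H_n$ is the entropy of the posterior of $\pi^*$ given $\mathcal D_n$. Each term is a bounded nonnegative supermartingale under any query rule. For $H_n$ this follows from concavity of entropy. For the other terms, the tower property applied to a minimizing action in (4) gives $\mathbb E[\alpha_{n+1}(s)\mid\mathcal D_n]\le\alpha_n(s)$, and Jensen's inequality applies.

Suppose the learner queries a state with $\alpha_n(s)>\theta$, so that the term for $s$ equals 1. Apply Lemma 1 to the current posterior, with $Y$ the first action of the answer.

In the first alternative, the entropy term falls by at least $1/(2A)$ in expectation. In the second, the new term for $s$ is always at most 1, and its conditional expectation given $Y=a$ is at most $1/2$. Since $\mathbb P[Y=a\mid\mathcal D_n]\ge1/A$, this term falls by at least $1/(2A)$ in expectation.

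Summing over steps, the expected number of such queries is at most $2A\Phi_0\le12Ah/\theta^2+2AS$. ∎

We now turn to the audit. Inverse sampling estimates a gap with error bounds that do not depend on how rare the audited action is.

**Lemma 2.** *Fix $r$, a state $s$ and an action $b$ with gap $\Delta$. Query $s$ until $b$ has appeared $m\ge1$ times. Let $K_a$ be the number of appearances of $a$, and set $\widehat\Delta=\log(\max_aK_a/m)\ge0$. The expected number of queries is at most $mAe^\Delta$. For every $x>0$,*
$$\mathbb P[\widehat\Delta\ge\Delta+x]\le Ae^{-mx^2/4},\qquad \mathbb P[\widehat\Delta<\Delta/2]\le\exp\left(-\frac{m\Delta^2}{16+4\Delta}\right).$$

*Proof.* The expected number of queries is $m/p_s(b)=me^\Delta/p_s^*\le mAe^\Delta$.

For $a\ne b$, the count $K_a$ is a sum of $m$ independent geometric variables on $\{0,1,\dots\}$ with mean $p_s(a)/p_s(b)\le e^\Delta$. It is stochastically dominated by the corresponding sum $K$ of variables with mean $e^\Delta$. If $\Delta>0$, the count of an optimal action has exactly the law of $K$.

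The generating function of $K$ is $\mathbb Ey^K=(1+e^\Delta-ye^\Delta)^{-m}$. For $t\ge0$, choose
$$y=\frac{e^t(1+e^\Delta)}{e^\Delta(1+e^t)},$$
which is at least 1 exactly when $t\ge\Delta$. With $\psi(z)=\log(1+e^z)$, substitution gives $\mathbb E\,y^{K-me^t}=e^{-mf(t)}$, where
$$f(t)=(1+e^t)\bigl[\psi(\Delta)-\psi(t)-\psi'(t)(\Delta-t)\bigr]=(1+e^t)\int_t^\Delta(\Delta-z)\psi''(z)\,dz.$$
By Markov's inequality, $e^{-mf(t)}$ bounds $\mathbb P[K\ge me^t]$ for $t\ge\Delta$, and bounds $\mathbb P[K\le me^t]$ for $t\le\Delta$. Note that $(1+e^t)\psi''(t)=e^t/(1+e^t)\ge1/2$.

For $t=\Delta+x$, we use that $\psi''$ decreases on $[0,\infty)$. This gives $f(t)\ge x^2/4$, and a union bound over actions proves the first inequality.

For $t=\Delta-x\ge0$, we use $\psi''(z)\ge\psi''(t)e^{-(z-t)}$ for $z\ge t$. Together with $e^{-x}\ge(2-x)/(2+x)$, this gives
$$f(t)\ge\tfrac12(x-1+e^{-x})\ge\frac{x^2}{2(2+x)}.$$
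Taking $x=\Delta/2$ proves the second inequality. ∎

Next we turn each estimate into a score. The score is used only in the analysis.

**Lemma 3.** *Fix $r$ and an audited state $s$. Write $\Delta=\Delta(s,\pi(s))$, $\lambda=\lambda_s$ and $U=U_s$, and let $\widehat\Delta$ be the estimate of Lemma 2 with $m=m_s$. The score*
$$X_s=(1+\lambda\widehat\Delta)\,\mathbf 1\{\widehat\Delta\ge U\}$$
*satisfies*
$$\mathbb E[X_s\mid r]\le\lambda(4\Delta+\theta),\qquad \mathbb E[e^{-X_s}\mid r]\le\exp\bigl(-\lambda(\Delta/4-\theta/2)\bigr).$$

*Proof.* All probabilities are conditional on $r$.

*First inequality.* Put $Z=2(\widehat\Delta-\Delta)$. If $\widehat\Delta>2\Delta$, then $Z>\widehat\Delta$. Treating this case and its complement separately gives
$$X_s\le\mathbf 1\{U\le2\Delta\}+2\lambda\Delta+(1+\lambda Z)\mathbf 1\{Z\ge U\}.\tag{6}$$
Condition on $U=u\ge\theta$. For $x\ge u$, (5) gives $mx^2/16\ge18\sqrt{x/\theta}\,\log A$. Lemma 2 then yields
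$$\mathbb P[Z\ge x\mid U=u]\le A^{1-18\sqrt{x/\theta}}\le2^{-17\sqrt{x/\theta}}\le\frac{\theta^2}{4x^2}.$$
Integrating this tail,
$$\mathbb E[Z\mathbf 1\{Z\ge u\}\mid U=u]\le u\cdot\frac{\theta^2}{4u^2}+\frac{\theta^2}{4u}\le\frac\theta2.$$
The density of $U$ is at most $\lambda$, so
$$\mathbb P[U\le2\Delta]\le2\lambda\Delta,\qquad \mathbb P[Z\ge U]\le\int_\theta^\infty\frac{\lambda\theta^2}{4u^2}\,du=\frac{\lambda\theta}4.$$
Substituting these bounds into (6) proves the first inequality.

*Second inequality.* It is immediate if $\Delta\le2\theta$, so assume $\Delta>2\theta$. Condition on $U=u\le\Delta/2$, and let $F=m\Delta^2/(16+4\Delta)$.

The first term of (5) gives $m\ge12\lambda/\theta\ge\lambda(16/\Delta+4)$, so $F\ge\lambda\Delta$. The second term gives $m\Delta^2\ge4mu^2\ge1200\log2>28^2$. Thus $w=\sqrt m\,\Delta$ is at least $\max\{28,\Delta\}$, and $F\ge w^2/(16+4w)\ge6$. Averaging the two bounds, $F\ge3+\lambda\Delta/2$.

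By Lemma 2, $\widehat\Delta\ge\Delta/2$ except with probability $e^{-F}$. When $\widehat\Delta\ge\Delta/2$, we have $X_s\ge1+\lambda\Delta/2$. With $y=\lambda(\Delta/2-\theta)$, it follows that
$$\mathbb E[e^{-X_s}\mid U=u]\le(e^{-3}+e^{-1})e^{-\lambda\Delta/2}\le\tfrac12e^{-y}.$$
Finally, $\mathbb P[U>\Delta/2]=e^{-y}$ and $\mathbb P[U\le\Delta/2]\le y$. Therefore $\mathbb Ee^{-X_s}\le e^{-y}(1+y/2)\le e^{-y/2}$. ∎

Summing the scores over states connects the audit to the PAC condition.

**Lemma 4.** *Condition on a history at which $\max_s\alpha_n(s)\le\theta=\eta/100$, and audit the candidate $\pi$. The expected number of queries is at most*
$$A(1+\theta)\left(S+\frac{12L+600\min\{S,L\}\log A}{\theta^2}\right).\tag{7}$$
*For $\delta\le\frac12$, the policy $\pi$ is PAC at the end of the audit with probability at least $1/2$.*

*Proof.* Write $\Delta_s=\Delta(s,\pi(s))$. By assumption $\mathbb Ee^{\Delta_s}\le1+\theta$, and hence $\mathbb E\Delta_s\le\theta$. Also $\sum_s\lambda_s=L/\theta$.

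The variables $m_s$ are independent of $r$, so Lemma 2 bounds the expected cost by $A(1+\theta)\sum_s\mathbb Em_s$. Since $U_s\ge\theta$ has density at most $\lambda_s$,
$$\mathbb E\bigl[\theta^{-1/2}U_s^{-3/2}\bigr]\le\theta^{-2}\min\{1,2L\,d^\pi(s)\}.$$
These minima sum to at most $2\min\{S,L\}$, which proves (7).

Let $G=\{\sum_sX_s\le20L\}$ and $B=\{R_r^\pi\ge\epsilon\}$. Lemma 3 gives $\mathbb E\sum_sX_s\le5L$, so $\mathbb P[G^c]\le1/4$.

For every reward in $B$, identity (3) gives $\sum_s\lambda_s\Delta_s\ge L\eta/\theta=100L$. The scores are independent given $r$. For such a reward, Lemma 3 and Markov's inequality give
$$\mathbb P[G\mid r]\le e^{20L}\prod_s\mathbb E[e^{-X_s}\mid r]\le e^{20L-25L+L/2}=\delta^{4.5}\le\delta/4.$$
The event $G$ is determined by the history $\mathcal D'$ at the end of the audit. Hence $\mathbb E\bigl[\mathbf 1_G\,\mathbb P[B\mid\mathcal D']\bigr]=\mathbb P[G\cap B]\le\delta/4$. By Markov's inequality again,
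$$\mathbb P\bigl[\mathbb P[B\mid\mathcal D']>\delta\bigr]\le\mathbb P[G^c]+\tfrac14\le\tfrac12.\qquad∎$$

**Proof of Theorem 2.** Let the algorithm run until an audit ends with its candidate PAC. It has then made at least $N$ queries.

Theorem 1 bounds the expected number of exploration queries over all rounds together. In particular, every exploration stage ends almost surely. By Lemma 4, the $j$th audit starts with probability at most $2^{1-j}$, and its conditional expected cost is at most (7). Therefore
$$\mathbb EN\le2AS+\frac{12Ah}{\theta^2}+2A(1+\theta)\left(S+\frac{12L+600\min\{S,L\}\log A}{\theta^2}\right).$$
Substituting $\theta=\eta/100$ completes the proof. ∎

### B.2 Lower bound

**Proof of Theorem 3.** We start with annotations. It suffices to give one instance for each term of $\mathcal N(\bar h)$, since the largest term is at least a quarter of the sum.

Each instance is a self-loop MDP with $\rho$ uniform on $k$ states. In all other states the expert is uniform. We may assume $\mathbb EN<\infty$. Call a policy *good* if its regret is below $\epsilon$. By (3), this means that its average gap over the $k$ states is below $\eta$. Let $\hat\pi$ be a PAC policy at step $N$, so that $\mathbb P[\hat\pi\text{ is good}]\ge1-\delta$.

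Let $q_0$ be the uniform distribution on $\mathcal A=\{1,\dots,A\}$. Let $q_a$ be the expert distribution under which $a$ is optimal and every other action has gap $g=4\eta$. Set
$$t=\frac{e^g-1}{A+e^g-1},\qquad\chi=\frac{(e^g-1)^2}{A}\le\frac{C\eta^2}{A}.$$
Then $q_a(y)=(1-t)/A+t\mathbf 1\{y=a\}$, and
$$\sum_y\frac{q_a(y)q_b(y)}{q_0(y)}=1+t^2\bigl(A\mathbf 1\{a=b\}-1\bigr)\le1+\chi\mathbf 1\{a=b\}.\tag{8}$$
In particular $D_{\mathrm{KL}}(q_a\|q_0)\le\chi$. Also $D_{\mathrm{KL}}(q_1\|q_2)=gt\le\chi$.

We use the standard change-of-measure inequality. Let $\mathbb P$ and $\mathbb P'$ describe the same learner facing full-support distributions $(p_s)$ and $(p'_s)$. Every event $G\subseteq\{N<\infty\}$ determined by step $N$ satisfies
$$\mathrm{kl}(\mathbb P[G]\,\|\,\mathbb P'[G])\le\mathbb E[N]\,\max_sD_{\mathrm{KL}}(p_s\|p_s').\tag{9}$$
This follows from Lemma 1 of Kaufmann et al. (2016), applied at $\min\{N,n\}$ with $n\to\infty$. We also use that $\mathrm{kl}(x\|y)\ge c\log(1/y)$ whenever $x\ge3/4$ and $y\le1/2$.

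**The term $A\bar h/\eta^2$.** Let $k=\lfloor\bar h/\log A\rfloor$, so that $1\le k\le S$ and $\bar h/2\le k\log A\le\bar h$. Draw $\sigma$ uniformly from $\mathcal A^k$ and set $p_s=q_{\sigma(s)}$.

Let $G$ be the event that $N<\infty$ and $\hat\pi$ agrees with $\sigma$ in more than $3k/4$ states. Every good policy has this agreement, so $\mathbb P[G]\ge7/8$.

If all annotations are instead drawn from $q_0$, the history is independent of $\sigma$. The probability of $G$ is then at most
$$\mathbb P[\mathrm{Bin}(k,1/A)>3k/4]\le\min\bigl\{\tfrac12,\,e^{-k\,\mathrm{kl}(3/4\|1/A)}\bigr\}\le\min\{\tfrac12,A^{-ck}\}.$$
Apply (9) for each $\sigma$ and average, using the joint convexity of $\mathrm{kl}$. This gives $\chi\,\mathbb EN\ge ck\log A$, as required.

**The term $AL/\eta^2$.** Let $k=1$, and let the expert distribution be $q_1$ or $q_2$ with equal probability. The entropy is $\log2\le\bar h$. The policy $\hat\pi$ chooses action 1 with probability at least $1-2\delta\ge3/4$ under $q_1$, and at most $2\delta$ under $q_2$. By (9),
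$$2\chi\,\mathbb EN\ge\chi\,\mathbb E[N\mid q_1]\ge c\log\frac1{2\delta},$$
and $\log\frac1{2\delta}\ge\frac23L$.

**The term $AS$.** For $S<4$ the previous instance suffices. Otherwise let $k=S$. Every state has distribution $q_1$ except one uniformly chosen trap $j$. At the trap, action 1 has gap $S\eta$ and all other actions are optimal. The entropy is $\log S\le\bar h$.

A policy that is good for trap $j$ avoids action 1 at $j$, and avoids it at fewer than $S/4$ other states. Any fixed policy is therefore good for at most $S/4+1\le S/2$ values of $j$.

The trap distribution and $q_1$ agree conditionally on the action not being 1. Their total variation distance is thus at most $q_1(1)\le e^4/A$. Couple the run with trap $j$ to a run with no trap, for $n=\lfloor SA/(8e^4)\rfloor$ steps. The runs differ with probability at most $e^4/A$ times the expected number of queries to $j$ in the trap-free run. Averaged over $j$, this is at most $e^4n/(SA)\le1/8$.

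The trap-free run does not depend on $j$. Hence $\mathbb P[N\le n,\ \hat\pi\text{ is good}]\le\frac12+\frac18$, and $\mathbb P[N\le n]\le\frac58+\delta\le\frac34$. It follows that $\mathbb EN\ge(n+1)/4\ge cAS$.

**The term $A\min\{S,L\}\log A/\eta^2$.** If $\min\{S,L\}<20$ or $A<768^2$, one of the first two instances suffices. Otherwise let $k=\lfloor\min\{S,L\}/10\rfloor\ge2$.

With prior probability $1-1/k$, all states have distribution $q_0$. With the remaining probability, each of the $k$ states independently receives $q_0$ with probability $1/2$, and each $q_a$ with probability $1/(2A)$. The entropy is at most $2\log2+\frac12\log A\le\log(SA)$.

Condition on the all-uniform reward, which has prior probability at least $1/2$. We will show that the learner needs many queries to rule out the alternatives. Draw an infinite sequence of annotations $Y_{s,1},Y_{s,2},\dots$ for each state in advance, and define
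$$Z_{s,a}(n)=\prod_{i\le n}\frac{q_a(Y_{s,i})}{q_0(Y_{s,i})},\qquad n_0=\left\lfloor\frac{\log A}{2\chi}\right\rfloor.$$

Split $\mathcal A$ into two sets, each of size at least $A/3$. The average of $Z_{s,a}(n)$ over either set is a martingale with mean 1. By (8), its variance at $n_0$ is at most $3e^{n_0\chi}/A\le3/\sqrt A$. Call $s$ *regular* if both averages stay at least $1/2$ up to $n_0$. By Kolmogorov's maximal inequality, a state is irregular with probability at most $24/\sqrt A\le1/32$. So with probability at least $7/8$, at most $k/4$ of the $k$ states are irregular.

Let $M_n$ be the prior average of the likelihood ratio of $\mathcal D_n$ against the all-uniform reward. It is a nonnegative martingale with mean 1, so with probability at least $7/8$ it always stays below 8.

Suppose both events occur, and consider any step $n\le k(n_0+1)/4$. At most $k/4$ states have been queried more than $n_0$ times. Thus there is a set $\mathcal J$ of at least $k/2$ regular states whose query counts satisfy $n_s\le n_0$. For any policy $\pi$ and any $s\in\mathcal J$, one of the two action sets omits $\pi(s)$. Hence
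$$\frac1{2A}\sum_{a\ne\pi(s)}Z_{s,a}(n_s)\ge\frac1{12}.$$

Consider the rewards that have $q_0$ outside $\mathcal J$, and some $q_a$ with $a\ne\pi(s)$ at each $s\in\mathcal J$. The policy $\pi$ is not good for any of them, since its average gap is at least $g/2$. By Bayes' rule, their total posterior probability is at least
$$\frac1{M_n}\cdot\frac1k\cdot2^{-(k-|\mathcal J|)}\,12^{-|\mathcal J|}\ge\frac{12^{-k}}{8k}>e^{-10k}\ge\delta.$$
So no policy is PAC at any such step. This gives
$$\mathbb EN\ge\frac12\cdot\frac34\cdot\frac{k(n_0+1)}4\ge\frac{ck\log A}{\chi},$$
which completes the proof for annotations.

**Full trajectories.** Assume $\beta\epsilon\le1$, $S\ge2$ and $A\ge4$. Take the hard annotation instance with $S'=S-1$ states, $A'=\lfloor A/2\rfloor$ actions and entropy bound $\min\{\bar h,S'\log A'\}$. These changes reduce (2) by at most a constant factor. In each instance above, action 2 has gap at most $4\eta$ in every state and for every reward.

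Add a terminal state with zero reward, and $A-A'\ge A'$ *exit* actions that lead to it. Let $\zeta=1/(1+e^4)$. Give each original action expert probability $(1-\zeta)p_s(a)$, and each exit action probability $\zeta/(A-A')$.

To realize this expert, let $Q$ be $\beta^{-1}$ times the logarithm of these probabilities, with $Q=0$ at the terminal state. Set $r(s,a)=Q(s,a)-\gamma\,\mathbb E[\max_{a'}Q(s',a')\mid s,a]$. Then $Q$ solves the Bellman optimality equation, so $Q_r^*=Q$. The entropy of the reward and the gaps of the original actions are unchanged.

Every exit action has gap at least $\log((1-\zeta)/\zeta)=4$. Exiting from a state therefore incurs regret at least $4/\beta\ge4\epsilon$ from that state. Repeating action 2 incurs at most $4\eta/(\beta(1-\gamma))=4\epsilon$. Replacing exits by action 2 thus turns any PAC policy of the new instance into a PAC policy of the original one.

A trajectory from $s$ consists of a geometric number of independent draws from $p_s$, followed by an exit. The number of draws has mean $e^4$, and both this number and the exit action are independent of $r$. An annotation learner can simulate the trajectory and reach the same posterior. By Wald's identity, a trajectory learner with expected cost $T$ yields an annotation learner with expected cost at most $e^4T$. The annotation lower bound now gives $T\ge c\,\mathcal N(\bar h)$. ∎
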